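\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\balpha}{{\boldsymbol{\alpha}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\shrink}{\mathrm{shrink}}
\newcommand{\sel}{\mathrm{sel}}

\title{Width Can Be as Important as Depth:\\
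Exponential Lower Bounds for Exact Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{vys} showed that a ReLU network with $d$ inputs, width $n$ and depth $L$ can be approximated at width $O(d)$ with little overhead. Their exact representation has depth $n^{O(L)}$, and they asked whether this can be improved. We prove lower bounds of $n^{\Omega(L)}$, for targets with $L=\Theta(d)$. For ReLU networks, the bound holds unless some weight of the narrow network has exponentially large algebraic degree over the parameters of the target. For gated ReLU (ReGLU) networks and for hard-swish networks, it holds with no assumption on the weights. In these two models, even reducing the width from $n$ to $n^{1-\epsilon}$ can force exponential depth, and the bounds extend to sufficiently accurate approximation with bounded weights. This is an exponential width separation of the kind sought by \citet{lu}. Together with known depth separations, it shows that in these models neither resource can efficiently replace the other.
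\end{abstract}

\section{Introduction}

A basic question about neural networks is whether width and depth can be exchanged. One direction is well understood: removing layers may require an exponential increase in width \citep{eldan,telgarsky,safran}. \citet{lu} asked whether reducing the width may likewise require an exponential increase in depth.

For approximation by ReLU networks, \citet{vys} showed that it does not. They pack the leading bits of a whole layer into one number, and obtain width $O(d)$ at a cost that is polynomial in the size of the target and logarithmic in the inverse error. This method discards bits, so it does not reproduce the target itself. For exact representation they gave a second construction, which recomputes a neuron whenever its value is needed. It turns width $n$ and depth $L$ into width $2(d+L-1)$ and depth $(2n)^{L-1}+2$. They conjectured that some increase in size is necessary, and asked for a better construction or a lower bound. The question is thus:
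\begin{quote}
\emph{If a narrow network has room to store its input, can it still need exponential depth to compute the same function as a small wide network?}
\end{quote}

We show that it can, and that the exponent in the recomputation bound has the right order.

\begin{theorem}[Informal]\label{thm:informal}
For every large $d$ and every $w$ with $d\le w\le 2^d$, there is a network with $d$ inputs, depth $L=O(d)$ and width $n=\mathrm{poly}(w)$, such that every network of width $w$ that computes the same function on $[-1,1]^d$ has depth $n^{\Omega(L)}$. This holds in each of the following models:
\begin{enumerate}
\item ReLU networks, if the weights of the narrow network have algebraic degree at most $n^{cL}$ over the parameters of the target, where $c>0$ is a constant (Thm.~\ref{thm:relu}).
\item Gated ReLU networks with arbitrary real weights (Thm.~\ref{thm:gated}).
\item Networks with arbitrary real weights and any continuous piecewise polynomial activation that has a kink and a non-affine piece, such as hard-swish (Corollary~\ref{cor:activation}).
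\end{enumerate}
\end{theorem}

The condition in the first item does not restrict the magnitude or the precision of the weights, and it does not concern the biases. It admits all rational numbers, and all numbers obtained from the weights of the target by arithmetic formulas of subexponential size, including divisions. It is nevertheless an assumption, and we do not settle the case of ReLU networks with completely unrestricted weights. The other two items are unconditional.

The width does not have to be reduced by much for the depth to blow up. In the last two models, and for ReLU networks whose weights are polynomials in the parameters of the target, dividing the width by $O(d^4)$ can already force $2^{\Omega(d)}$ neurons.

The main difficulty is that a network of width $w\ge 2d$ has no information bottleneck. It can carry its input through every layer, and on each linear region the neurons of a ReLU target span at most $d+1$ dimensions, however many there are. Our proof exhibits an algebraic bottleneck instead. Over a polynomial ring, a family of linear forms in $d$ variables may need far more than $d$ generators, while a layer of width $w$ carries only $w$ forms.

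\subsection*{Related Work}

\paragraph{Narrow networks.}
Width $d+O(1)$ suffices for universal approximation \citep{lu,park}, and for the exact representation of ReLU networks on a cube \citep{hanin}. The work closest to ours is \citet{vys}. \citet{stier} refined its exact construction, for targets with one hidden layer, into a full trade-off between width and depth. \citet{lu} proved a polynomial lower bound for narrow networks with bounded weights. We know of no earlier superpolynomial lower bound on the cost of narrowing piecewise polynomial networks when the narrow network can store its input.

\paragraph{Depth, and arithmetic conditions on the weights.}
Exponential depth separations were proved by \citet{eldan} and \citet{telgarsky}, and for all pairs of adjacent depths by \citet{safran}. Telgarsky's result covers piecewise polynomial units, and so applies to all the models above. In the study of exact representation, \citet{hhl} and \citet{ahm} proved depth lower bounds for weights in $\ZZ$ and in $\ZZ[1/N]$. Such conditions can be essential: with rational weights, two hidden layers suffice for the functions they consider \citep{brunck}. This is one reason for allowing divisions and algebraic functions in our ReLU theorem.

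\paragraph{Techniques.}
Cutting a computation into time intervals, each of which inherits little memory, is the standard approach to time--space trade-offs \citep{borodin}. Recomputation costs that multiply across levels are familiar from pebbling \citep{lengauer}. Our Lemma~\ref{lem:design} adapts the Wronskian construction of subspace designs by \citet{gk}. The fact that three polynomials can satisfy arbitrarily complicated linear relations is classical \citep{bruns}, and our example comes from the powers of the ideal of a plane in a quadric cone. All the facts that we need from these areas are proved below.

\section{Preliminaries}

Vectors are written in bold, and $\sigma(z)=\max\{0,z\}$ acts on them coordinatewise.

\subsubsection*{Neural Networks}
A network of \emph{depth} $T$ consists of $T-1$ hidden layers and a last layer with one affine output neuron. Its \emph{width} is the largest size of a layer, including the input layer. In a \emph{ReLU network}, a hidden neuron outputs $\sigma(u)$, where the \emph{preactivation} $u$ is an affine function of the previous layer. The linear coefficients of these affine functions are the \emph{weights}, and their constant terms are the \emph{biases}. A \emph{$\varphi$-network} uses an activation $\varphi$ in place of $\sigma$.

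In a \emph{gated network}, a hidden neuron outputs $\sigma(u)\cdot v$, where $u$ and $v$ are affine functions of the previous layer. This is the ReGLU unit of \citet{shazeer}. Gated networks can compute ReLUs, copies and products, because $v=\sigma(1)v$ and $uv=\sigma(u)v-\sigma(-u)v$.

\subsubsection*{The Degree of a Weight}
Our ReLU targets depend on four real parameters $\balpha=(\alpha_1,\dots,\alpha_4)$ that are algebraically independent over a field of constants $\FF\subseteq\reals$. The reader may take $\FF=\mathbb{Q}$. For any countable $\FF$, almost every $\balpha$ qualifies. The \emph{degree} of a real number $\theta$ is the least total degree of a nonzero polynomial $P\in\FF[a_1,\dots,a_4,Z]$ with $P(\balpha,\theta)=0$, or infinity if there is none. Elements of $\FF$ have degree $1$. A ratio of two polynomials of degree at most $r$ in $\balpha$ has degree at most $r+1$.

\section{Exact Representation With Narrow ReLU Networks}\label{sec:relu}

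The following theorem gives a trade-off between the depth of a narrow network and the degree of its weights.

\begin{theorem}\label{thm:relu}
Let $\balpha\in\reals^4$ be algebraically independent over $\FF$, and let $k,w\ge1$ and $\Gamma\ge2$ be integers. There is a ReLU network $\Ncal_0$ with $d=7k+3$ inputs, depth $7k+2$ and width $O(k^9\Gamma^5w^4)$, whose weights are integer polynomials in $\balpha$ of degree at most $32k^2\Gamma w$, with the following property. If a ReLU network of width at most $w$ and depth $T$ equals $\Ncal_0$ on $[-1,1]^d$, and all of its weights have degree at most $\Delta$, then
\[
T>\frac{\Gamma^k}{2w^2\Delta^2}~.
\]
\end{theorem}

The proof appears in Appendix~\ref{app:relu}. The first item of Thm.~\ref{thm:informal} follows by taking $\Gamma=w$ and $\Delta=w^{k/4}$, and adding unused inputs if necessary.

For $w=4d$, the target has width $n=\mathrm{poly}(d)$ and depth $L<d$. The exact construction of \citet[Theorem~5.1]{vys} then fits in width $w$, and its weights have degree $\mathrm{poly}(d)$. Hence, for large $d$, the least depth of an exact representation with width $4d$ and weights of degree at most $w^{k/4}$ is $n^{\Theta(L)}$.

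\subsection{Proof Intuition}

\subsubsection*{Many Independent Forms in Few Variables}
Suppose first that the weights of the narrow network are polynomials in $\balpha$. We choose a subspace $Y$ of the input space so that any linear form with polynomial coefficients that vanishes on $Y$ has certain coefficients vanishing to a high order at the origin of the parameter space. We record the terms of that order, and call them the \emph{symbol} of the form. Symbols live in a space whose dimension is much larger than both $d$ and $w$. Multiplying a form by a weight only multiplies its symbol by a scalar. Thus a layer of width $w$ can pass on only $w$ dimensions of symbols.

\subsubsection*{Choices Revealed at Decreasing Scales}
The target starts with a long list of forms that vanish on $Y$, and performs $k$ rounds. In each round it computes several candidate lists by linear maps, and keeps the candidate that is nearly zero. We start at a point of $Y$ and perturb it $k$ times, each time by much less than before. The $j$-th perturbation determines the choice in round $j$.

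\subsubsection*{Each Round Multiplies the Cost}
In the narrow network we follow the neurons whose preactivation is still zero. We cut the layers into intervals, so that the symbols of these neurons span about $m\gg w$ dimensions in each interval. A neuron stays at zero after the next perturbation only if its symbol lies in a subspace determined by that perturbation. For a suitable choice, this subspace nearly misses the spans of most intervals. What remains in an interval is then mostly inherited from earlier layers, which contribute at most $w$ dimensions. So the sum of the dimensions drops by a factor of $\Gamma$, and we can merge intervals and repeat. After $k$ rounds a nonzero symbol must remain, since the network has to produce the output. Hence there were at least $\Gamma^k$ neurons to begin with.

\subsubsection*{Allowing Divisions and Algebraic Functions}
The argument only needs the weights to have power series expansions at one point of the parameter space. A single weight such as $1/\alpha_1$ would prevent this. We therefore let additional inputs move that point over a grid of side $\Gamma^k$. A small number of algebraic functions of small degree cannot have singularities at all the points of the grid.

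\subsection{On the Degree of the Weights}

Let $r$ bound the degrees of the weights of $\Ncal_0$ as polynomials in $\balpha$. A formula with operations $+,-,\times,\div$ and $s$ leaves, each a weight of $\Ncal_0$ or an element of $\FF$, has a value of degree at most $sr+1$. The same bound holds for the eigenvalues, and for the entries of the inverse, of an $s\times s$ matrix with such entries. The choice of formulas and constants may depend on the target in any way. In particular, the theorem allows the narrow network to use bit extraction and rational approximations of unlimited precision.

Transcendental weights are covered as well. Any finite set of reals is algebraic over $\FF(\balpha)$ for some $\FF$ over which $\balpha$ remains independent, and $\Ncal_0$ does not depend on $\FF$. The case left open is that of weights whose degree is exponentially large.

\subsection{Removing Only Part of the Width}

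For polynomial weights the grid is not needed, and the width of the target can be close to $w$.

\begin{theorem}\label{thm:poly}
For $\balpha,k,w,\Gamma$ as in Thm.~\ref{thm:relu}, there is a ReLU network with $d=3k+3$ inputs, depth $3k+1$, width $O(k^4\Gamma^2w)$ and weights in $\ZZ[\balpha]$, with the following property. Every ReLU network of width at most $w$, with weights in $\FF[\balpha]$, that equals it on $[-1,1]^d$ has depth at least $\Gamma^k/w$.
\end{theorem}

This theorem is also proved in Appendix~\ref{app:relu}.

\section{Gated Networks With Arbitrary Weights}\label{sec:gated}

A gated network can receive the four parameters as inputs. The narrow network must then handle all their values with one set of weights, and no condition on these weights is needed.

\begin{theorem}\label{thm:gated}
Let $k,w\ge1$ and $\Gamma\ge2$ be integers. There is a gated network $\Ncal_0$ with $d=3k+7$ inputs, integer weights, width $O(k^4\Gamma^2w)$ and depth $3k+O(\log(k\Gamma w))$, with the following property. Every gated network of width at most $w$, with arbitrary real weights and biases, that equals $\Ncal_0$ on $[-1,1]^d$ has depth at least $\Gamma^k/(2w)$.
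\end{theorem}

The proof, in Appendix~\ref{app:gated}, differentiates the narrow network at a point where the four new inputs are algebraically independent of its weights. The derivative is a ReLU network with polynomial weights.

For example, fix $\epsilon\in(0,1/2]$, and take $\Gamma=2$, $w=\lfloor n^{1-\epsilon}\rfloor$ and a suitable $k=\Theta(n^{\epsilon/4})$. The target has width at most $n$ and depth $O(n^{\epsilon/4})$, while width $n^{1-\epsilon}$ requires depth $2^{\Omega(n^{\epsilon/4})}$.

Narrow representations do exist in this model, by the recomputation method of \citet{vys}.

\begin{proposition}\label{prop:upper}
Every gated network with $d$ inputs, width $n$ and depth $L$ equals, on all of $\reals^d$, a gated network of width at most $d+2L$ and depth at most $(5n)^{L-1}+1$.
\end{proposition}

With $\Gamma=w=5d$ and large $d$, the two bounds show that the optimal depth is again $n^{\Theta(L)}$.

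\subsection{Extension to Other Activations}

The separation also holds for ordinary fully connected networks. An example is the hard-swish activation $z\mapsto z\,(\sigma(z+3)-\sigma(z-3))/6$ of \citet{howard}.

\begin{corollary}\label{cor:activation}
Let $\varphi$ be continuous and piecewise polynomial with finitely many pieces. Suppose that $\varphi$ is neither piecewise linear nor everywhere differentiable. For $k,w,\Gamma$ as above, there is a $\varphi$-network with $d=3k+7$ inputs, width $O(k^4\Gamma^2w)$ and depth $O(k+\log(\Gamma w))$, such that every $\varphi$-network of width at most $w$ that equals it on $[-1,1]^d$ has depth $\Omega(\Gamma^k/w)$. The constants depend only on $\varphi$.
\end{corollary}

\begin{proof}
By Thm.~\ref{thm:gated}, applied with a constant multiple of $w$, it suffices to show that the two models simulate each other on the cube with constant factors in width and depth.

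If $z_j$ are the breakpoints of $\varphi$, then continuity gives $\varphi(z)=p_0(z)+\sum_j\sigma(z-z_j)p_j(z)$ for some polynomials $p_j$. So a gated network of constant size computes $\varphi$.

Conversely, let $r$ be the largest degree of a piece. For any $z_0$ and all small $t$, we have $\varphi(z_0+t)=\sum_{j=0}^r\varphi_j(t)$, where $\varphi_j$ is positively homogeneous of degree $j$. By inverting a Vandermonde matrix, each $\varphi_j(t)$ is, for small $t$, a fixed linear combination of $\varphi(z_0+it)$ for $i=1,\dots,r+1$. Taking $z_0$ inside a piece, with $\varphi'(z_0)\varphi''(z_0)\ne0$, yields the functions $t$ and $t^2$. Taking $z_0$ at a kink then yields $\sigma(t)$. After rescaling, these formulas hold on any given bounded interval. Since $4uv=(u+v)^2-(u-v)^2$, two $\varphi$-layers simulate one gated layer on the cube.
\end{proof}

\subsection{Approximation With Bounded Weights}

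The polynomial lower bound of \citet{lu} allows the error to depend on a bound on the weights. With the same quantifiers, we get an exponential lower bound.

\begin{corollary}
Let $\Ncal_0$ be as in Thm.~\ref{thm:gated}. For every $B>0$ there is $\eta>0$ such that every gated network $\Ncal$ of width at most $w$ and depth less than $\Gamma^k/(2w)$, with weights and biases in $[-B,B]$, satisfies
\[
\int_{[-1,1]^d}\big(\Ncal(\bx)-\Ncal_0(\bx)\big)^2\,d\bx\ge\eta~.
\]
The analogous statement holds in the setting of Corollary~\ref{cor:activation}.
\end{corollary}

\begin{proof}
There are finitely many architectures to consider. For each, the integral is a continuous function on a compact set of parameters. It never vanishes, since continuous functions at $L^2$ distance zero are equal.
\end{proof}

This argument gives no estimate on $\eta$, which may be extremely small.

\section{Discussion}

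We showed that exact representation at small width can cost $n^{\Omega(L)}$ layers, which is what repeated recomputation costs. For gated and hard-swish networks this holds for all real weights. Combined with the depth separation of \citet{telgarsky}, it makes width and depth incomparable resources for exact representation in these models. For ReLU networks it shows that the exponent in the construction of \citet{vys} has the optimal order, unless weights of exponential degree are used.

The main remaining problem is to remove that exception. Our proof cannot do so as it stands. The single weight $\prod_{0\le s<\Gamma^k}(\alpha_1-s)^{-1}$ is singular on the whole grid, and we do not know whether a network of small depth can make use of such a number. Other open problems are to treat differentiable activations, and to determine how the required depth grows as the permitted error tends to zero.

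\appendix

\section{Proofs from Sec.~\ref{sec:relu}}\label{app:relu}

Given $k,w,\Gamma$, set
\[
K=4k\Gamma,\qquad m=8k\Gamma w,\qquad D=2km~.
\]
For $0\le j\le k$, let $\Pcal_j$ be the space of real polynomials in two variables $\tau,X$, with degree at most $2mj$ in $\tau$ and at most $j$ in $X$. We store a linear functional on $\Pcal_j$ as the vector of its values on monomials. Let $N=\dim\Pcal_k=(D+1)(k+1)$. For an integer $c$ and for $1\le j\le k$, define
\[
g_c=X-(\tau-c)^{2m}\in\Pcal_1,\qquad C_j=\{(j-1)K+1,\dots,jK\}~.
\]

\subsection{The Target Network}\label{app:target}

The input is $\bx=(x_p,y_p,z_p)_{p=0}^k\in\reals^{3k+3}$. For parameters $\ba=(a_1,\dots,a_4)$ and $0\le i\le D$, let
\[
q=a_2a_3-a_1a_4,\qquad
\kappa_i=(a_1a_3)^{D-i}\,\frac{(a_2a_3)^i-(a_1a_4)^i}{q}\in\ZZ[\ba]~.
\]
Define a functional $\Lambda_\bx$ on $\Pcal_k$, which depends linearly on $\bx$, by
\begin{equation}\label{eq:features}
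\Lambda_\bx(\tau^iX^p)=a_1^{D-i}a_2^i\,y_p-a_3^{D-i}a_4^i\,x_p-\kappa_i\,z_p~.
\end{equation}
Let $Y$ be the subspace of inputs in which every triple $(x_p,y_p,z_p)$ is a multiple of $(a_1^D,a_3^D,q)$. By the choice of $\kappa_i$, we have $\Lambda_\bx=0$ for $\bx\in Y$.

For a vector $\bu$ and a scalar $r\ge0$, let $\shrink(\bu,r)=\sigma(\bu-r\mathbf 1)-\sigma(-\bu-r\mathbf 1)$. This equals $\bu$ if $r=0$, and it vanishes if $r\ge\|\bu\|_\infty$. For a list of $K$ vectors $\bu_c$, define
\[
\sel\big((\bu_c)_c\big)=\sum_c\shrink(\bu_c,r_c),\qquad
r_c=\sum_{c'\ne c}\sigma\big(2\|\bu_c\|_1-\|\bu_{c'}\|_1\big)~.
\]
If $2\|\bu_c\|_1\le\|\bu_{c'}\|_1$ for all $c'\ne c$, then $r_c=0$ and $r_{c'}\ge\|\bu_{c'}\|_1$, so the output is $\bu_c$. In particular, the output is $\bu_c$ near any list in which $\bu_c$ is the only zero vector. Three ReLU layers compute $\sel$. The first computes $\sigma(\pm\bu_c)$, the second copies these values and computes the terms of the $r_c$, and the third computes the terms of $\shrink$.

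Set $\Lambda^{(0)}_\bx=\Lambda_\bx$. For $j=1,\dots,k$, define a functional $\Lambda^{(j)}_\bx$ on $\Pcal_{k-j}$ by applying $\sel$ to the $K$ candidates
\[
g\mapsto\Lambda^{(j-1)}_\bx(g_c\,g),\qquad c\in C_j~.
\]
The target function is $f_\ba(\bx)=\Lambda^{(k)}_\bx(1)$. It is computed by a ReLU network without biases, of depth $3k+1$ and width at most $2KN+K^2=O(k^4\Gamma^2w)$. The weights of the first layer are integer polynomials in $\ba$ of degree at most $2D$, and the other weights are integers.

All of our lower bounds follow from the next proposition.

\begin{proposition}\label{prop:core}
Let $R\subseteq\reals$ be a subring, let $\balpha\in R^4$, and suppose that there is a unital ring homomorphism $\chi:R\to\CC[[a_1,\dots,a_4]]$ with $\chi(\alpha_i)=a_i$ for all $i$. Let $\Ncal$ be a ReLU network of width at most $w$, with weights in $R$ and arbitrary real biases. If $\Ncal=f_\balpha$ on an open neighborhood of the origin, then $\Ncal$ has at least $\Gamma^k$ neurons, counting the output.
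\end{proposition}

Until the end of its proof we fix $R,\balpha,\chi,\Ncal$, and take $\ba=\balpha$ in the definitions of $\Lambda_\bx$ and $Y$. Applying $\chi$ shows that $\alpha_1\ne0$, and that $2\alpha_2$ is not an integer multiple of $\alpha_1$. Hence, with $\tau_0=\alpha_2/\alpha_1$, the real numbers $\gamma_c=(\tau_0-c)^{2m}$ are distinct for distinct integers $c$. Let $\bv_c$ be the input with $y_p=\gamma_c^p$ and $x_p=z_p=0$ for all $p$. By Eq.~(\ref{eq:features}),
\begin{equation}\label{eq:evaluation}
\Lambda_{\bv_c}(g)=\alpha_1^D\,g(\tau_0,\gamma_c)\qquad\text{for all }g\in\Pcal_k~.
\end{equation}

Given $c_1\in C_1,\dots,c_j\in C_j$, write $G_j=g_{c_1}\cdots g_{c_j}$, with $G_0=1$. We say that an input $\bxi$ \emph{follows} $(c_1,\dots,c_j)$ if, for all $g\in\Pcal_{k-j}$ and all $\bx$ near $\bxi$,
\[
\Lambda_\bxi(G_j\,g)=0\qquad\text{and}\qquad\Lambda^{(j)}_\bx(g)=\Lambda_\bx(G_j\,g)~.
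\]
Every point of $Y$ follows the empty sequence.

\begin{lemma}\label{lem:follow}
If $\bxi$ follows $(c_1,\dots,c_j)$, where $j<k$, and $c\in C_{j+1}$, then $\bxi+\epsilon\bv_c$ follows $(c_1,\dots,c_j,c)$ for all sufficiently small $\epsilon>0$.
\end{lemma}

\begin{proof}
Let $\bxi'=\bxi+\epsilon\bv_c$. For small $\epsilon$ and for $\bx$ near $\bxi'$, the candidate with index $c'$ in round $j+1$ is $g\mapsto\Lambda_\bx(G_jg_{c'}g)$. By Eq.~(\ref{eq:evaluation}), at $\bx=\bxi'$ it maps $g$ to
\[
\epsilon\,\alpha_1^D\,(\gamma_c-\gamma_{c'})\,g(\tau_0,\gamma_c)\prod_{i\le j}(\gamma_c-\gamma_{c_i})~.
\]
For $c'=c$ this vanishes for all $g$. For $c'\ne c$ it is nonzero at $g=1$, because the sets $C_i$ are disjoint. So $\sel$ returns the candidate with index $c$ near $\bxi'$.
\end{proof}

\subsection{Symbols of Linear Forms}

Let $\Kcal$ be the $R$-module of linear forms in $\bx$ that have coefficients in $R$ and vanish on $Y$. Let $\Pcal$ be the complexification of $\Pcal_k$, and let
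\[
H_c=\{g\in\Pcal:\ g(\tau,(\tau-c)^{2m})\text{ is the zero polynomial}\}~.
\]
Spans and dimensions in $\Pcal$ are taken over $\CC$. For $r\in R$, let $\bar r\in\CC$ be the constant term of $\chi(r)$. The map $r\mapsto\bar r$ is a ring homomorphism.

\begin{lemma}\label{lem:symbol}
There is a map $\ell\mapsto[\ell]$ from $\Kcal$ to $\Pcal$, called the symbol, with the following properties:
\begin{enumerate}
\item $[\ell+r\ell']=[\ell]+\bar r\,[\ell']$ for all $\ell,\ell'\in\Kcal$ and $r\in R$.
\item If $g\in\Pcal_k$ has integer coefficients, then the form $\bx\mapsto\Lambda_\bx(g)$ has symbol $g$.
\item If $\ell\in\Kcal$ and $\ell(\bv_c)=0$, then $[\ell]\in H_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi:R\to\CC[\tau,\lambda][[\rho]]$ be $\chi$ followed by the substitution
\[
(a_1,a_2,a_3,a_4)=(\rho,\ \rho\tau,\ \rho\lambda,\ \rho\lambda\tau)~.
\]
For every $r\in R$, the coefficient of $\rho^j$ in $\psi(r)$ has degree at most $j$ in each of $\tau$ and $\lambda$. Also, $\psi(q(\balpha))=0$.

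Let $\ell=\sum_p(A_px_p+B_py_p+E_pz_p)\in\Kcal$. Since $\ell$ vanishes on $Y$, we have
\[
A_p\alpha_1^D+B_p\alpha_3^D+E_p\,q(\balpha)=0
\]
for every $p$. Applying $\psi$ and cancelling $\rho^D$ gives $\psi(A_p)=-\lambda^D\psi(B_p)$. Compare the degrees in $\lambda$ of the coefficients of $\rho^j$ on the two sides. For $j<D$ the coefficient in $\psi(B_p)$ must vanish, and for $j=D$ it cannot involve $\lambda$. Therefore
\[
\psi(B_p)=\rho^D\beta_p(\tau)+O(\rho^{D+1}),\qquad\deg\beta_p\le D~.
\]
Define $[\ell]=\sum_p\beta_p(\tau)X^p$.

The first property holds because $\psi(r)=\bar r+O(\rho)$. The second holds because $\psi(\alpha_1^{D-i}\alpha_2^i)=\rho^D\tau^i$. For the third, multiply the equation $\ell(\bv_c)=0$ by $\alpha_1^D$, to get the following identity in $R$:
\[
\sum_pB_p\,(\alpha_2-c\alpha_1)^{2mp}\,\alpha_1^{2m(k-p)}=0~.
\]
After applying $\psi$, the coefficient of $\rho^{2D}$ reads $\sum_p\beta_p(\tau)(\tau-c)^{2mp}=0$.
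\end{proof}

The next lemma says that a small space of symbols nearly misses most of the $H_c$. Its proof uses the Wronskian argument of \citet{gk}.

\begin{lemma}\label{lem:design}
For every subspace $S\subseteq\Pcal$ with $\dim S\le m$, and every finite set $C$ of integers,
\[
\sum_{c\in C}\dim(S\cap H_c)\le2k\dim S~.
\]
\end{lemma}

\begin{proof}
For a subspace $V\subseteq\Pcal$, let $V^{(p)}\subseteq\CC[\tau]$ consist of the coefficients of $X^p$ in those elements of $V$ that are divisible by $X^p$. Then $\dim V=\sum_p\dim V^{(p)}$.

If $g\in H_c$ is divisible by $X^p$, then substituting $X=(\tau-c)^{2m}$ in $g/X^p$ shows that its coefficient of $X^p$ is divisible by $(\tau-c)^{2m}$. Let $s_p=\dim S^{(p)}$, and let $s_{p,c}$ be the dimension of the space of multiples of $(\tau-c)^{2m}$ in $S^{(p)}$. We have shown that $\dim(S\cap H_c)\le\sum_ps_{p,c}$.

Suppose that $s_p>0$. The Wronskian of a basis of $S^{(p)}$ is a nonzero polynomial of degree at most $Ds_p$, and a change of basis multiplies it by a nonzero constant. Choose a basis in which $s_{p,c}$ elements are divisible by $(\tau-c)^{2m}$. Their derivatives of order less than $s_p\le m$ are divisible by $(\tau-c)^m$. So the Wronskian vanishes at $c$ to order at least $ms_{p,c}$. Hence $\sum_cs_{p,c}\le Ds_p/m=2ks_p$, and summing over $p$ completes the proof.
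\end{proof}

\subsection{The Narrow Network Near a Point}

Let $u_i(\bx)$ be the preactivation of neuron $i$ of $\Ncal$. We include the output neuron, whose preactivation is $\Ncal(\bx)$. For an input $\bxi$, let
\[
P(\bxi)=\{i:u_i(\bxi)>0\},\qquad Z(\bxi)=\{i:u_i(\bxi)=0\}~.
\]
The weight of a path in the network is the product of the weights along it. Call a path \emph{active at $\bxi$} if all its vertices other than the two endpoints lie in $P(\bxi)$. Let $\ell_i^\bxi$ be the linear form in which the coefficient of an input coordinate is the total weight of the active paths from that coordinate to $i$. Let $M^\bxi_{ii'}$ be the total weight of the active paths from neuron $i'$ to neuron $i$ if $i'$ lies in an earlier layer than $i$, and let it be zero otherwise. All these numbers lie in $R$.

We use the following fact. On any set of inputs on which $P(\cdot)=P(\bxi)$, and by continuity on its closure, the function $u_i-\ell_i^\bxi$ is constant.

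Call $\bxi$ \emph{regular} if $\ell_i^\bxi\in\Kcal$ for all $i\in Z(\bxi)$. For a regular $\bxi$ and an interval $I$ of consecutive layers, define
\[
S_I(\bxi)=\mathrm{span}\big\{[\ell_i^\bxi]:\ i\in Z(\bxi),\ i\text{ lies in a layer of }I\big\}~.
\]
Say that $\bxi'$ \emph{refines} $\bxi$ if every preactivation that is nonzero at $\bxi$ has the same sign at $\bxi'$. All points near $\bxi$ refine it.

\begin{lemma}\label{lem:refine}
Let $\bxi$ be regular, and let $\bxi'$ refine $\bxi$. Then $\ell_i^{\bxi'}\in\Kcal$ for all $i\in Z(\bxi)$, and in particular $\bxi'$ is regular. Moreover, for every interval $I$ of layers there is a subspace $W_I\subseteq\Pcal$ of dimension at most $w$, such that
\[
[\ell_i^{\bxi'}]\in S_I(\bxi)+W_I\qquad\text{for all }i\in Z(\bxi)\text{ in the layers of }I~.
\]
If $I$ contains the first layer, one can take $W_I=0$.
\end{lemma}

\begin{proof}
We have $P(\bxi')=P(\bxi)\cup Q$ for some $Q\subseteq Z(\bxi)$. A path that is active at $\bxi'$ is either active at $\bxi$, or can be split at its last internal vertex in $Q$. This gives
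\[
\ell_i^{\bxi'}=\ell_i^\bxi+\sum_{i'\in Q}M^\bxi_{ii'}\,\ell_{i'}^{\bxi'}~.
\]
By induction on the layer, $\ell_i^{\bxi'}\in\Kcal$ for all $i\in Z(\bxi)$. Since $Z(\bxi')\subseteq Z(\bxi)$, the point $\bxi'$ is regular. By Lemma~\ref{lem:symbol}, for $i\in Z(\bxi)$ we get
\begin{equation}\label{eq:symbols}
[\ell_i^{\bxi'}]=[\ell_i^\bxi]+\sum_{i'\in Q}\overline{M^\bxi_{ii'}}\,[\ell_{i'}^{\bxi'}]~.
\end{equation}

Let $Q_-$ be the part of $Q$ in the layers before $I$. If there are no such layers, set $W_I=0$. Otherwise, every path from $i'\in Q_-$ to a neuron $i$ in $I$ meets the last layer before $I$ in exactly one neuron $h$, which may be $i'$ itself. Hence $M^\bxi_{ii'}=\sum_hM^\bxi_{ih}J_{hi'}$, where $h$ ranges over that layer, and
\[
J_{hi'}=\begin{cases}1&\text{if }h=i',\\ M^\bxi_{hi'}&\text{if }h\in P(\bxi),\\ 0&\text{otherwise.}\end{cases}
\]
Let $W_I$ be the span of the vectors $\sum_{i'\in Q_-}\overline{J_{hi'}}\,[\ell_{i'}^{\bxi'}]$. There is one for each $h$, so $\dim W_I\le w$.

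Now take $i\in Z(\bxi)$ in a layer of $I$. In Eq.~(\ref{eq:symbols}), the first term lies in $S_I(\bxi)$, and the sum over $Q_-$ lies in $W_I$. The remaining terms come from earlier layers of $I$, and they lie in $S_I(\bxi)+W_I$ by induction on the layer.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Let $O$ be the neighborhood on which $\Ncal=f_\balpha$, and let $U$ be the number of neurons of $\Ncal$. For $j=0,\dots,k$, we construct a regular point $\bxi_j\in O$ that follows a sequence $(c_1,\dots,c_j)$, and a partition of the layers into intervals $I$, such that
\begin{equation}\label{eq:invariant}
\dim S_I(\bxi_j)\le\frac m2+jw\quad\text{for every }I,
\qquad\quad
\sum_I\dim S_I(\bxi_j)\le\frac U{\Gamma^j}~.
\end{equation}

\paragraph{The initial point.}
Choose $\bxi_0\in Y\cap O$ with $|Z(\bxi_0)|$ as small as possible. Then the signs of all the preactivations are constant near $\bxi_0$ within $Y$. For $i\in Z(\bxi_0)$, the form $\ell_i^{\bxi_0}$ is therefore constant on a relatively open subset of $Y$, so it vanishes on $Y$. Thus $\bxi_0$ is regular. The partition into single layers satisfies Eq.~(\ref{eq:invariant}), since $w\le m/2$.

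\paragraph{The inductive step.}
Suppose that $\bxi_j$ is given, with $j<k$. As long as two adjacent intervals have dimensions that sum to at most $m/2$, merge them. This preserves Eq.~(\ref{eq:invariant}). Let $\nu$ be the resulting number of intervals, and let $\Phi=\sum_I\dim S_I(\bxi_j)$. Summing over the adjacent pairs gives
\[
(\nu-1)\,\frac m2\le2\Phi~.
\]
Every $S_I(\bxi_j)$ has dimension at most $m/2+kw\le m$. By Lemma~\ref{lem:design} and averaging, there is $c\in C_{j+1}$ with
\[
\sum_I\dim\big(S_I(\bxi_j)\cap H_c\big)\le\frac{2k\Phi}K=\frac\Phi{2\Gamma}~.
\]

Set $c_{j+1}=c$ and $\bxi_{j+1}=\bxi_j+\epsilon\bv_c$. Choose $\epsilon>0$ so small that this point lies in $O$, refines $\bxi_j$, and follows $(c_1,\dots,c_{j+1})$, using Lemma~\ref{lem:follow}. Since the preactivations are piecewise linear, we may also require $P(\bxi_j+t\bv_c)$ to be constant for $0<t\le\epsilon$. By Lemma~\ref{lem:refine}, the point $\bxi_{j+1}$ is regular.

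If $i\in Z(\bxi_{j+1})$, then also $i\in Z(\bxi_j)$, and therefore
\[
\epsilon\,\ell_i^{\bxi_{j+1}}(\bv_c)=u_i(\bxi_{j+1})-u_i(\bxi_j)=0~.
\]
By Lemma~\ref{lem:symbol}, the symbol of this form lies in $H_c$. Together with Lemma~\ref{lem:refine}, this gives $S_I(\bxi_{j+1})\subseteq(S_I(\bxi_j)+W_I)\cap H_c$. Consequently,
\[
\dim S_I(\bxi_{j+1})\le\dim\big(S_I(\bxi_j)\cap H_c\big)+\dim W_I~.
\]
The first part of Eq.~(\ref{eq:invariant}) follows for $j+1$. Since $W_I=0$ for the first interval, we also have
\[
\sum_I\dim S_I(\bxi_{j+1})\le\frac\Phi{2\Gamma}+(\nu-1)w
\le\frac\Phi{2\Gamma}+\frac{4w\Phi}m\le\frac\Phi\Gamma~,
\]
which gives the second part.

\paragraph{A nonzero symbol remains.}
The point $\bxi_k$ follows $(c_1,\dots,c_k)$. Hence $\Ncal(\bx)=\Lambda_\bx(G_k)$ near $\bxi_k$, and the output neuron $o$ lies in $Z(\bxi_k)$. In a small open ball around $\bxi_k$, choose $\bxi'$ with $|Z(\bxi')|$ as small as possible. This point refines $\bxi_k$, and all the signs are constant near it. So $\ell_o^{\bxi'}$ is the form $\bx\mapsto\Lambda_\bx(G_k)$, whose symbol is $G_k\ne0$ by Lemma~\ref{lem:symbol}.

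Lemma~\ref{lem:refine}, applied to the interval of all the layers, gives $G_k\in\sum_IS_I(\bxi_k)$. By Eq.~(\ref{eq:invariant}), we conclude that $1\le U/\Gamma^k$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:poly}]
Take the target $f_\balpha$. By algebraic independence, $R=\FF[\balpha]$ is isomorphic to $\FF[\ba]\subseteq\CC[[\ba]]$, so Proposition~\ref{prop:core} applies. A network of width at most $w$ and depth $T$ has at most $wT$ neurons.
\end{proof}

\subsection{Algebraic Weights}

\begin{lemma}\label{lem:expand}
Let $\balpha$ be algebraically independent over $\FF$, and let $\theta_1,\dots,\theta_r\in\reals$ have degree at most $\Delta$, where $r\ge1$. If $2r\Delta^2\le\Gamma^k$, then there are a point $\bs\in\{0,\dots,\Gamma^k-1\}^4$ and a unital ring homomorphism
\[
\chi:\FF[\balpha,\theta_1,\dots,\theta_r]\to\CC[[\ba]]
\]
with $\chi(\alpha_i-s_i)=a_i$ for all $i$.
\end{lemma}

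\begin{proof}
Let $P_j\in\FF[\ba,Z]$ be a nonzero polynomial of least degree with $P_j(\balpha,\theta_j)=0$. It is irreducible, and it involves $Z$ because $\balpha$ is algebraically independent. Its resultant with $\partial_ZP_j$, with respect to $Z$, is therefore a nonzero polynomial in $\FF[\ba]$, of degree at most $(2\Delta-1)\Delta$. Wherever this resultant is nonzero, $P_j(\ba,\cdot)$ has a nonzero leading coefficient and simple roots.

Let $Q$ be the product of these $r$ resultants. Then $Q(\balpha)\ne0$ by algebraic independence. Since $\deg Q<\Gamma^k$, we also have $Q(\bs)\ne0$ at some point $\bs$ of the grid.

By the implicit function theorem, there are holomorphic germs $\phi_j$ at $\balpha$ with $\phi_j(\balpha)=\theta_j$ and $P_j(\ba,\phi_j(\ba))=0$. The ring of germs $A=\FF[\ba,\phi_1,\dots,\phi_r]$ is an integral domain that is algebraic over $\FF[\ba]$. So every nonzero element of $A$ satisfies a polynomial equation over $\FF[\ba]$ with a nonzero constant term. That term does not vanish at $\balpha$, and hence neither does the element. It follows that evaluation at $\balpha$ is an isomorphism from $A$ onto $\FF[\balpha,\theta_1,\dots,\theta_r]$.

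The set $\{Q\ne0\}\subseteq\CC^4$ is path connected, and over it the roots of each $P_j$ form an unramified covering. We can thus continue all the $\phi_j$ analytically along one path from $\balpha$ to $\bs$. Continuation preserves polynomial identities, so it defines a homomorphism from $A$ to the ring of germs at $\bs$. To obtain $\chi$, apply the inverse of evaluation, then this continuation, and then Taylor expansion around $\bs$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:relu}]
We first construct $\Ncal_0$. Its input is $(\bx,\bt)$, where $\bx\in\reals^{3k+3}$, and $\bt=(t_{ij})$ is indexed by $1\le i\le4$ and $0\le j<k$. For $\bs\in\{0,\dots,\Gamma^k-1\}^4$, define $\bt(\bs)\in[0,1]^{4k}$ by letting $\Gamma t_{ij}$ be the $j$-th digit of $s_i$ in base $\Gamma$. We will ensure that, for every such $\bs$,
\begin{equation}\label{eq:shift}
\Ncal_0(\bx,\bt(\bs))=f_{\balpha-\bs}(\bx)\qquad\text{for all }\bx\text{ near the origin.}
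\end{equation}

Let $\mu(\ba,\bx)$ be the vector of all products of a coordinate of $\bx$ with a monomial in $\ba$ of degree at most $2D$. It has $O(kD^4)$ entries. By the binomial theorem, for every $\mathbf b\in\ZZ^4$ there is an integer matrix $A_{\mathbf b}$ with $\mu(\ba-\mathbf b,\bx)=A_{\mathbf b}\,\mu(\ba,\bx)$.

The first layer computes $\sigma(\pm\mu(\balpha,\bx))$. It also computes $\sigma(\pm(\Gamma t_{ij}-c))$ for all $i,j$ and $0\le c<\Gamma$, and these values are copied forward. Starting from $\bu=\mu(\balpha,\bx)$, we then use one layer for each pair $(i,j)$ to perform the update
\[
\bu\ \mapsto\ \sum_{c=0}^{\Gamma-1}\shrink\big(A_{c\Gamma^j\mathbf e_i}\bu,\ |\Gamma t_{ij}-c|\big)~,
\]
where $\mathbf e_i$ is the $i$-th unit vector. If $\bt=\bt(\bs)$ and $\bx$ is small enough, then only the term with $c=\Gamma t_{ij}$ survives, and it is not changed by $\shrink$. After these $4k$ layers we therefore have $\bu=\mu(\balpha-\bs,\bx)$.

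The values in Eq.~(\ref{eq:features}) are integer linear functions of $\mu(\ba,\bx)$. Appending the $3k$ hidden layers and the output from Appendix~\ref{app:target} thus gives Eq.~(\ref{eq:shift}). The depth is $7k+2$, and the width is $O(\Gamma kD^4+KN+K^2)=O(k^9\Gamma^5w^4)$. The weights are integer polynomials in $\balpha$ of degree at most $2D=32k^2\Gamma w$.

Now let $\Ncal$ be a narrow network as in the theorem, and suppose that $2w^2\Delta^2T\le\Gamma^k$. It has at most $w^2T$ weights, so Lemma~\ref{lem:expand} applies to them, and provides $\bs$ and $\chi$. Fix the input $\bt=\bt(\bs)$, absorbing it into the biases of the first layer. By Eq.~(\ref{eq:shift}), the resulting network computes $f_{\balpha-\bs}$ near the origin. Proposition~\ref{prop:core}, applied to $\balpha-\bs$, gives $wT\ge\Gamma^k$. This contradicts our supposition.
\end{proof}

\section{Proofs from Sec.~\ref{sec:gated}}\label{app:gated}

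\subsection{The Lower Bound}

\begin{proof}[Proof of Thm.~\ref{thm:gated}]
Use the construction of Appendix~\ref{app:target} with $2w$ in place of $w$, and let $\Ncal_0(\ba,\bx)=f_\ba(\bx)$. This function has $3k+7$ inputs.

We first check that a small gated network computes it. Write $A=a_2a_3$, $B=a_1a_4$ and $h_i=(A^i-B^i)/(A-B)$. Then $h_0=0$, $h_1=1$ and $h_{i+j}=A^jh_i+B^ih_j$. By doubling the range of the indices in each layer, we compute all the $h_i$ and all the $i$-th powers of $a_1,\dots,a_4,A,B$, for $i\le D$. This takes $O(\log D)$ layers of width $O(D+k)$, including the neurons that copy $\bx$. Since $\kappa_i=(a_1a_3)^{D-i}h_i$, a constant number of further layers of width $O(N)$ compute the values in Eq.~(\ref{eq:features}). The remaining $3k$ hidden layers are ReLU layers. All the weights are integers, and the width and depth are as claimed.

Let $\Ncal$ be a gated network of width at most $w$ and depth $T$ that equals $\Ncal_0$ on the cube. Its weights and biases generate a countable field $\FF$. Choose $\balpha\in(-1,1)^4$ that is algebraically independent over $\FF$. At the input $(\balpha,\mathbf 0)$, the value of every neuron lies in $\FF[\balpha]$, since $\sigma(u)v$ is either $uv$ or $0$.

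For $\bx\in\reals^{3k+3}$, let a dot denote the right derivative at $\epsilon=0$ along the ray $(\balpha,\epsilon\bx)$. Consider a neuron $\sigma(u)v$, and let $u_0,v_0\in\FF[\balpha]$ be the values of $u,v$ at $\epsilon=0$. Its derivative is
\[
\begin{cases}
v_0\dot u+u_0\dot v&\text{if }u_0>0,\\
v_0\,\sigma(\dot u)&\text{if }u_0=0,\\
0&\text{if }u_0<0.
\end{cases}
\]
The case does not depend on $\bx$, and $\dot u,\dot v$ are fixed $\FF$-linear combinations of the derivatives in the previous layer. Using $t=\sigma(t)-\sigma(-t)$ in the first case, we can replace each gated neuron by at most two ReLU neurons. So the derivative of the output, as a function of $\bx$, is computed by a ReLU network of width at most $2w$ and depth $T$, with weights in $\FF[\balpha]$.

Since $f_\balpha$ is positively homogeneous, this derivative equals $f_\balpha(\bx)$. Proposition~\ref{prop:core}, with $R=\FF[\balpha]\cong\FF[\ba]$, now gives $2wT\ge\Gamma^k$.
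\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
A gated neuron can copy any real value, so we treat the neurons of the new network as registers, and reserve $d$ of them for the input. We claim that any affine function of the outputs of layer $j$ can be computed with $2j+1$ further registers in at most $(5n)^j$ layers. For the input layer $j=0$, one layer suffices.

For $j\ge1$, use one layer to write the constant term into an accumulator. Then process the neurons $\sigma(u)v$ of layer $j$ in turn. Compute $u$ recursively and keep it, compute $v$ recursively, form $\sigma(u)v$, and add the appropriate multiple of it to the accumulator. This uses two registers beyond those of the recursive calls, and at most $1+n\big(2(5n)^{j-1}+2\big)\le(5n)^j$ layers. Taking $j=L-1$ and adding the output layer proves the proposition.
\end{proof}

\end{document}
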